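# Convergence Theorems for Linear Learning Models with Discontinuous Response Rules

Claude

*Autonomous unpublished manuscript*

Linear learning models with any number of responses are studied without assuming that the event probabilities are continuous. The probabilities may jump across algebraic hypersurfaces, and in the two-choice case they may be arbitrary functions of bounded variation. Each operator is assumed to have probability bounded away from zero. If the operators have a common slope, or slopes that are integer powers of one number, then there is a unique stationary distribution, convergence to it is geometric, and event frequencies obey the central limit theorem. No value of that number and no position of the thresholds is excluded. For rational limit points and almost all unrelated slopes, the same conclusions hold for all such rules, with a stretched exponential rate. The results apply to subjects who maximize, and to discounted fictitious play with trembles in every finite game.

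## 1. INTRODUCTION

Suppose that a subject keeps a weighted average of his past reinforcements, and makes one response if the average exceeds a criterion and another if it does not. Does his behavior approach a steady state that is independent of his initial bias? Norman (1968) answered such questions for event probabilities that satisfy a Lipschitz condition, his H6, which he regarded as a matter of regularity. That condition excludes every subject who uses a criterion or picks the best looking alternative. The purpose of this paper is to dispense with it for linear models.

Let $E$ be a finite set of *events*. Each $e\in E$ has a *limit point* $v_e\in\mathbb R^d$, a *slope* $0<a_e<1$, and an *operator*

$$f_e(s)=a_es+(1-a_e)v_e .$$

The *state space* $S$ is the convex hull of the limit points, which are assumed not all to coincide. By passing to their affine hull it may be supposed that $S$ has interior points. Given the history up to trial $n$, the event $E_n$ equals $e$ with probability $\varphi_e(S_n)$, and then $S_{n+1}=f_{E_n}(S_n)$. Probabilities and expectations for $S_1=s$ are written $P_s$ and $\mathbb E_s$.

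Three hypotheses will be used.

**L1.** *There are $0<\lambda<1$ and positive integers $m_e$ such that $a_e=\lambda^{m_e}$.*

This holds, in particular, when all learning rates are equal.

**L2.** *There is an $\epsilon>0$ such that $\sum_{e':f_{e'}=f_e}\varphi_{e'}(s)\ge\epsilon$ for all $e$ and $s$.*

Thus every operator can act in every state. Individual events may have probability zero, so responses may be determined by the state as long as outcomes are random.

**L3.** *There are polynomials $g_1,\dots,g_q$ and bounded nondecreasing functions $R_1,\dots,R_q$ on $\mathbb R$ such that, for all $s,s'\in S$,*

$$\sum_e|\varphi_e(s)-\varphi_e(s')|\le\sum_{i=1}^q|R_i(g_i(s))-R_i(g_i(s'))| .$$

The $R_i$ need not be continuous, and constant $g_i$ can be omitted. When $d=1$, L3 holds for all $\varphi_e$ of bounded variation. For any $d$ it holds if the $\varphi_e$ are Lipschitz on each of the cells determined by the signs ($+$, $0$ or $-$) of finitely many polynomials. To see this, take $R=2\,\mathrm{sgn}$ for each of these polynomials, and a truncated linear $R$ for each coordinate.

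DEFINITION 1.1. *A linear model satisfying* L2 *and* L3 *is a* threshold model. *It is* commensurable *if it also satisfies* L1.

Two subjects who experience the same events have states that approach each other geometrically. But their event probabilities can differ by a fixed amount whenever a threshold falls between them. One must therefore show that the state is seldom extremely close to a threshold. The difficulty is that the response rule may itself drive the state toward the threshold, and that, when learning is slow, exponentially many histories lead to almost the same state.

## 2. SURVEY OF RESULTS

Earlier work is discussed in Sec. 4.

### A. Theorems Concerning States

For a real function $\psi$ on $S$, let $\|\psi\|$ be the sum of its supremum norm and its Lipschitz constant.

THEOREM 2.1. *A commensurable threshold model has exactly one stationary distribution $\mu$. There are $C<\infty$ and $\alpha<1$ such that*

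$$\Big|\mathbb E_s[\psi(S_n)]-\int\psi\,d\mu\Big|\le C\alpha^n\|\psi\| \tag{2.1}$$

*for all $s\in S$, $n\ge1$, and Lipschitz $\psi$.*

Even the existence of $\mu$ needs proof, since the transition operator does not preserve continuity. For the same reason the convergence is stated in the supremum norm rather than the Lipschitz norm. Theorem 2.1 rests on the following estimate.

THEOREM 2.2. *For a commensurable threshold model and any nonconstant polynomial $g$, there are $C<\infty$, $\gamma>0$ and $\alpha<1$ such that*

$$P_s(|g(S_n)-t|\le r)\le C(r^\gamma+\alpha^n) \tag{2.2}$$

*for all $s\in S$, $t\in\mathbb R$, $r>0$ and $n\ge1$.*

It follows that $\mu$ gives no mass to any algebraic hypersurface and, when $d=1$, that its distribution function is Hölder continuous.

The proof of Theorem 2.2 has three parts. An arithmetic argument shows that the state is unlikely to lie exactly on a hypersurface. This implies that long blocks of events can be treated as independent, at a cost per trial that tends to zero with the block length, though at no known rate. A combinatorial argument then gives a bound like (2.2) for independent blocks, *with an exponent that does not depend on the block length*. For long enough blocks this exponent outweighs the cost.

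### B. Theorems Concerning Events

Let $P^\infty=\int P_s\,\mu(ds)$, regarded as a distribution on event sequences.

THEOREM 2.3. *For a commensurable threshold model there are $C<\infty$ and $\alpha<1$ such that*

$$|P_s((E_n,E_{n+1},\dots)\in A)-P^\infty(A)|\le C\alpha^n \tag{2.3}$$

*for all $s$, $n$, and measurable sets $A$ of event sequences.*

COROLLARY 2.4. *For such a model, let $u$ be a real function on $E$, and let $\bar u$ be the mean of $u(E_1)$ under $P^\infty$. The series*

$$\sigma^2=\operatorname{var}u(E_1)+2\sum_{j\ge1}\operatorname{cov}(u(E_1),u(E_{j+1})),$$

*computed under $P^\infty$, converges. For every initial state, $n^{-1/2}\sum_{j\le n}(u(E_j)-\bar u)$ is asymptotically normal with mean $0$ and variance $\sigma^2\ge0$.*

The Appendix replaces L1 by a condition that holds for almost all slopes. Whether L1 can simply be deleted is not settled here.

## 3. EXAMPLES

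### A. Two-Choice Learning with an Arbitrary Response Function

Let $S=[0,1]$. In state $s$ the subject makes response $A_1$ with probability $\rho(s)$, and otherwise makes $A_2$. After $A_i$, response $A_j$ is reinforced with probability $\pi_{ij}>0$. The events are the pairs $(i,j)$, and

$$f_{ij}(s)=(1-\Theta_{ij})s+\Theta_{ij}\delta_{j1},\qquad \varphi_{1j}=\rho\,\pi_{1j},\qquad \varphi_{2j}=(1-\rho)\pi_{2j}.$$

The choice $\rho(s)=s$ gives Norman's four-operator model. The indicator of $\{s>t\}$ gives a subject with criterion $t$.

THEOREM 3.1. *If all $\Theta_{ij}$ equal some $\Theta\in(0,1)$ and $\rho$ has bounded variation, the results of Sec. 2 hold. In particular they hold for every monotone $\rho$.*

*Proof.* There are two operators, each of probability at least $\min\pi_{ij}$. Hypothesis L3 holds with $g(s)=s$ and with $R(s)$ equal to twice the variation of $\rho$ on $[0,s]$. Q.E.D.

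If $\rho$ is also bounded away from $0$ and $1$, the Appendix covers almost all choices of four different rates $\Theta_{ij}$.

### B. Discounted Fictitious Play

A finite game is played repeatedly. The state lists a probability vector on each player's actions. After each round, every vector moves a fraction $\Theta$ of the way toward the action just played. The players choose independently. With probability $1-\delta$ a player makes a best reply to the product of the others' vectors, breaking ties by a lottery that depends only on the set of best replies. With probability $\delta$ he chooses uniformly.

THEOREM 3.2. *The results of Sec. 2 hold for every finite game with more than one action profile, every $\Theta\in(0,1)$, and every $\delta\in(0,1]$.*

*Proof.* The events are the action profiles, whose probabilities are bounded below. These probabilities depend only on the signs of the payoff differences, which are polynomials in the state. Q.E.D.

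No genericity of the payoffs is required.

### C. The Role of the Hypotheses

Hypothesis L2 cannot be omitted. For irrational $\beta\in(0,1)$, put

$$F(x)=\sum_{k\ge1}2^{-k}\big(\lfloor x-(k-1)\beta\rfloor-\lfloor x-k\beta\rfloor\big).$$

This function has period one. On $[0,1)$ it equals $-\sum_k2^{-k-1}\lfloor x-k\beta\rfloor$, which is strictly decreasing, and there $F(x+\beta)=(F(x)+\lfloor x+\beta\rfloor)/2$. Apply $(s+1)/2$ when $s\le F(1-\beta)$, and $s/2$ otherwise. Then $S_1=F(x)$ gives $S_{n+1}=F(x+n\beta)$, which has no limiting distribution.

Nor can L3 be replaced by continuity. Stenflo (2001), using the construction of Bramson and Kalikow (1993), found two linear operators with continuous positive probabilities and more than one stationary distribution.

## 4. REMARKS ON EARLIER WORK

Theorems 2.1 and 2.3 and Corollary 2.4 correspond to Theorems 2.2, 2.4 and 2.6 of Norman (1968). Barnsley, Demko, Elton and Geronimo (1988) weakened the Lipschitz condition to Dini continuity. Benaïm, Hofbauer and Hopkins (2009) applied Norman's theory to discounted fictitious play with smoothed best replies.

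When $d=1$ and the ranges of the operators do not overlap, the operators are inverse branches of an expanding map. Weights of bounded variation then belong to the theory of Hofbauer and Keller (1982). In Example 3A this requires $\Theta\ge1/2$, which excludes slow learning. Gallo and Paccaut (2013) and Ferreira, Gallo and Paccaut (2019) treat chains with discontinuous transition probabilities under assumptions that make the discontinuities negligible. Here the problem is to prove that they are negligible. For deterministic piecewise contractions, asymptotic periodicity is known for typical thresholds or typical maps (Nogueira, Pires and Rosales, 2014; Gaivão and Pires, 2024; Jain and Liverani, 2024). Example 3C shows that exceptions occur in that setting. Under L1 and L2 there are none.

Decay of self-similar measures near hypersurfaces was studied by Kleinbock, Lindenstrauss and Weiss (2004), and Lemma 5.6 is of that familiar type. The usual argument gives an exponent that deteriorates with the block length. Hochman (2014) and Shmerkin (2019) obtain sharp dimension formulas under exponential separation of the composed operators. Such separation can fail even when no two compositions coincide (Baker, 2021; Bárány and Käenmäki, 2021), and it is not assumed in Sec. 5.

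Several devices are borrowed. The use of conjugates of $\lambda$ goes back to Garsia (1962). The application of Hölder's inequality in Lemma 5.3 follows Chang (2003), and the alternative between lacunarity and binary trees appears in Bateman (2009). Collecting small-scale randomness from many independent blocks is in the spirit of the variance summation of Kittle and Kogler (2024). The final coupling is of a standard kind (see Bressaud, Fernández and Galves, 1999).

## 5. PROOFS OF THEOREMS CONCERNING STATES

### A. Preliminaries

For a word $w=e_1\cdots e_n$, write $f_w=f_{e_n}\circ\cdots\circ f_{e_1}$, $a_w=\prod a_{e_j}$, and $\varphi_w(s)=P_s(E_1\cdots E_n=w)$. Put $b_e=(1-a_e)v_e$ and $m=\max m_e$. Define

$$o(w)=\sum_e\Big(\sup_{f_w(S)}\varphi_e-\inf_{f_w(S)}\varphi_e\Big),\qquad \Delta_n=\sup_s\mathbb E_s[o(E_1\cdots E_n)].$$

There is a $K$ such that each $g_i$ varies by at most $K\lambda^n$ on $f_w(S)$. Let $\kappa_i$ be the Stieltjes measure of $R_i$. By L3, $o(E_1\cdots E_n)$ is at most $|E|\sum_i\kappa_i\{t:|g_i(S_{n+1})-t|\le K\lambda^n\}$. Fubini's theorem gives

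$$\Delta_n\le|E|\sum_i\kappa_i(\mathbb R)\,\sup_{s,t}P_s(|g_i(S_{n+1})-t|\le K\lambda^n). \tag{5.1}$$

Merging events that have the same operator preserves L3 and does not alter the state process. So in Subsecs. B–E it is assumed that $\varphi_e\ge\epsilon$ for every $e$.

### B. Exact Coincidences

There is an absolute value $|\cdot|_*$ on the field $\mathbb R$ such that

$$|a_e|_*>1\quad\text{for all } e. \tag{5.2}$$

If $\lambda$ is transcendental, compose the usual modulus with an automorphism of $\mathbb C$ that sends $\lambda$ to $1/\lambda$. If $\lambda$ is algebraic, the product formula gives an embedding of $\mathbb Q(\lambda)$ in $\mathbb C$ or in some $\overline{\mathbb Q}_p$ under which $\lambda$ has absolute value greater than one. The embedding extends to $\mathbb R$, since the target is algebraically closed and has the transcendence degree of the continuum.

LEMMA 5.1. *Assume (5.2). For each $D$ there are $C<\infty$ and $h_D>0$ such that*

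$$P_s\big(G(f_{E_1\cdots E_n}(s'))=0\big)\le Ce^{-h_Dn}$$

*for all $n$, $s\in S$, $s'\in\mathbb R^d$, and nonzero polynomials $G$ of degree at most $D$.*

*Proof.* Choose affine coordinates, and events labeled $0,1,\dots,d$, so that $v_0=0$ and $v_1,\dots,v_d$ is the standard basis. Put

$$z(w)=f_w(0)/a_w=\sum_jb_{e_j}/a_{e_1\cdots e_j}.$$

Then $z(ww')=z(w)+z(w')/a_w$. Let $\beta=\min_e|a_e|_*>1$. By summing a geometric series, all coordinates of all $z(w)$ are bounded in $|\cdot|_*$ by some $B$.

It will first be shown that there is a $k$ with this property: *for each nonzero $G$ of degree at most $D$, some word $w$ of length $k$ satisfies $G(z(ww'))\neq0$ for all words $w'$, including the empty one.*

Consider words made of $d$ successive groups of $D+1$ letters, the $i$th group containing one letter $i$ and $D$ letters $0$. Their values $z(w)$ form a product of $d$ sets of $D+1$ points each. By Lagrange interpolation, the coefficients of $G$ are fixed linear combinations of its values on this product. Normalize $G$ so that its largest coefficient has $|\cdot|_*$ equal to $1$. Then one of these words has $|G(z(w))|_*\ge c$, where $c>0$ does not depend on $G$.

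Lengthen this word to $k$ letters by appending zeros, which leaves $z(w)$ unchanged. Any further continuation changes each coordinate of $z$ by at most $B\beta^{-k}$ in $|\cdot|_*$. It therefore changes the value of $G$ by at most $C'\beta^{-k}$, with $C'$ independent of $G$. Any $k$ with $C'\beta^{-k}<c$ will do.

At each of the times $0,k,2k,\dots$, apply this property to $y\mapsto G(z(w)+y/a_w)$, where $w$ is the history so far. The result is

$$P_s\big(G(z(E_1\cdots E_n))=0\big)\le(1-\epsilon^k)^{\lfloor n/k\rfloor}.$$

Finally, $f_w(s')=a_w(s'+z(w))$, and $a_w$ takes at most $(n+1)^{|E|}$ values $a$. Apply the last bound to $y\mapsto G(a(s'+y))$ for each of them, and add. Q.E.D.

LEMMA 5.2. $\Delta_n\to0$.

*Proof.* Fix $k$ and a nonconstant polynomial $g$ of degree $D$. For each nonempty $\mathcal W\subset E^k$, the continuous function

$$s\mapsto\max_{w,w'\in\mathcal W}|g(f_w(s))-g(f_{w'}(s))|$$

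either vanishes somewhere on $S$ or has a positive minimum. Choose $r>0$ so that $2r$ is less than all the positive minima.

For any $s$ and $t$, the words with $|g(f_w(s))-t|\le r$ then satisfy a common equation $g(f_w(s'))=t'$. By Lemma 5.1 their probability is at most $Ce^{-h_Dk}$. Conditioning on $S_{n+1-k}$ gives

$$P_s(|g(S_{n+1})-t|\le r)\le Ce^{-h_Dk}\qquad(n\ge k).$$

Since $k$ is arbitrary, the lemma follows from (5.1). Q.E.D.

This argument gives no rate, because it gives no control of $r$.

### C. Two Lemmas on Finite Sets of Numbers

A *tree of height $0$* is a one-point subset of $\mathbb R$. A *tree of height $V$* is the union of two disjoint trees of height $V-1$, its *children*, whose distance apart is at least the diameter of each. That distance is then at least one third of the diameter of the union. The tree and its descendants are called *nodes*, and nodes with more than one point are *internal*.

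Write $pF$ for the $p$-fold sum $F+\cdots+F$.

LEMMA 5.3. *Let $p\ge2$ be an integer and $C_p=8p^2(2p+1)$. A finite set $F\subset\mathbb R$ with $|F|/|pF|^{1/p}>C_p^V$ contains a tree of height $V$.*

*Proof.* For finite $A$, let $\chi_A(y)=\sum_{x\in A}e^{ixy}$. Let $N(A)$ be the square of the $L^{2p}$ norm of $\chi_A$ with respect to the mean value $\mathcal M$ on $\mathbb R$. Then $N(A)^p$ counts the solutions in $A$ of

$$x_1+\cdots+x_p=x_{p+1}+\cdots+x_{2p}. \tag{5.3}$$

Put $\Lambda(F)=\max N(A)/|A|$, over nonempty $A\subset F$, and $\Lambda(\emptyset)=0$. One-point sets have $\Lambda=1$. The Cauchy–Schwarz inequality gives $\Lambda(F)\ge|F|/|pF|^{1/p}$. Together with the triangle inequality it also gives

$$\Lambda(F_1\cup\cdots\cup F_k)\le k\max_i\Lambda(F_i) \tag{5.4}$$

for disjoint sets $F_i$.

Fix $z\in\mathbb R$, and divide $F\setminus\{z\}$ into the shells

$$F_j=\{x\in F:2^j\le|x-z|<2^{j+1}\}.$$

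Suppose that $A\subset F\setminus\{z\}$ meets only shells whose indices are congruent modulo $2p$. In any solution of (5.3) in $A$, the variable farthest from $z$ shares its shell with another variable. Otherwise its distance from $z$ would exceed the sum of all the other distances. Hence, with $A_j=A\cap F_j$,

$$N(A)^p\le2p^2\sum_j\mathcal M\big(|\chi_{A_j}|^2|\chi_A|^{2p-2}\big)\le2p^2\sum_jN(A_j)\,N(A)^{p-1}$$

by Hölder's inequality. So $N(A)/|A|\le2p^2\max_j\Lambda(F_j)$.

Apply (5.4) to the $2p$ congruence classes together with $F\cap\{z\}$. Apply it again to the division of the $j$th shell into four intervals of length $2^{j-1}$. It follows that, if $\Lambda(F)>C_p$, there is an interval $J$ of length $l>0$ with

$$\operatorname{dist}(z,J)\ge2l,\qquad\Lambda(F\cap J)\ge\Lambda(F)/C_p .$$

Now let $F'$ have least diameter among the subsets of $F$ with $\Lambda\ge\Lambda(F)/C_p$. Take $z\in F'$ and $F''=F\cap J$. Then

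$$\operatorname{diam}F'\le\operatorname{diam}F''\le l\le\operatorname{dist}(F',F'').$$

Induction on $V$, applied to $F'$ and $F''$, shows that every $F$ with $\Lambda(F)>C_p^V$ contains a tree of height $V$. Q.E.D.

The *level* of a set $A$ with more than one point is $\log_\lambda\operatorname{diam}A$. Given $c>0$ and $n$, call $A$ a *comb* if $|A|\ge2^{cn}$ and distinct points of $A$ are at least $\frac13\lambda^n\operatorname{diam}A$ apart. The *rank* of a comb is the integer part of its level divided by $n$.

A comb may be extremely small, but its points are well separated relative to its size.

LEMMA 5.4. *For any $h,M>0$ there are $c>0$, $k_0$ and $n_0$, depending only on $h$, $M$ and $\lambda$, with the following property. Suppose that $n\ge n_0$, and that $X\subset\mathbb R$ satisfies*

$$|\lambda^{t_1}X+\cdots+\lambda^{t_k}X|\le(k+1)^{Mn} \tag{5.5}$$

*for all $k$ and all integers $0\le t_i<n$. Then*

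(a) *every $F\subset X$ with $|F|\ge e^{hn}$ contains a comb;*

(b) *the combs contained in $X$ have at most $k_0$ different ranks.*

*Proof.* (a) Choose $p$ with $(p+1)^{M/p}\le e^{h/2}$, and put $c_1=h/(4\log C_p)$. By (5.5) and Lemma 5.3, for large $n$ the set $F$ contains a tree $T$ of height $V\ge c_1n$. Choose $k$ so that

$$kc_1/2>M\log_2(k+1), \tag{5.6}$$

and put $L=\log_{1/\lambda}(3k)$ and $c=1/(4k(L+1))$. Take $n\ge L$, and suppose that $F$ contains no comb.

A *random path* descends $T$ by fair coin tosses. Start such a path at an internal node $A$, and stop at the first node of diameter less than $\lambda^n\operatorname{diam}A$. Select one point from each possible stopping node. Two selected points lie in different children of a node of diameter at least $\lambda^n\operatorname{diam}A$, so they are at least $\frac13\lambda^n\operatorname{diam}A$ apart. There are therefore fewer than $2^{cn}$ stopping nodes. The expected number of tosses is the entropy in bits of the stopping node, so it is at most $cn$.

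Conditioning on the first node whose level falls in a given interval yields:

(∗) *For any interval of length $n$, a random path has on average at most $cn$ internal nodes with level in that interval.*

Choose $t_1,\dots,t_k$ independently and uniformly from $\{0,\dots,n-1\}$. Run $k$ independent random paths in the trees $\lambda^{t_i}T$, always advancing a path whose current node has the largest diameter, with ties broken by index. There are $kV$ tosses in all. Let $Z$ be the sum of the $k$ points reached.

Call a toss at node $A$ *clean* if all the other current nodes have diameter at most $\operatorname{diam}A/(3k)$. Their diameters then add up to less than the distance between the children of $A$. So a clean toss is determined by $Z$ and the earlier tosses.

If a toss on path $i$, at level $y$, is not clean, then some other path $j$ has an internal node with level in $[y,y+L]$. A node of level $y'$ in $T$ has level $y'+t_j$ after scaling. This lies in $[y,y+L]$ with probability at most $(L+1)/n$, and can do so only if $y'\in[y-n,y+L]$.

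Condition on path $i$ and on $t_i$. By (∗), each internal node of path $i$ has on average at most $2c(L+1)$ such neighbors on path $j$. The expected number of tosses that are not clean is thus at most

$$kV\cdot k\cdot2c(L+1)=kV/2 .$$

Fix values of the $t_i$ for which this bound holds. Whether a toss is clean is determined by the earlier tosses. By the chain rule, the entropy of all the tosses given $Z$ is at most $kV/2$ bits. So $Z$ has entropy at least $kV/2\ge kc_1n/2$. By (5.5) its entropy is at most $Mn\log_2(k+1)$, which contradicts (5.6).

(b) Take $n_0$ so large that $\lambda^{n_0}\le1/48$. Let $A_1,\dots,A_j$ be combs in $X$ whose ranks increase by at least three at each step. Then $\operatorname{diam}A_{i+1}\le\lambda^{2n}\operatorname{diam}A_i$. The least distance between points of $A_i$ therefore exceeds the sum of all later diameters. Hence

$$2^{cjn}\le\prod_i|A_i|=|A_1+\cdots+A_j|\le(j+1)^{Mn}.$$

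This bounds $j$ in terms of $c$ and $M$. Each residue class modulo three thus contains a bounded number of ranks. Q.E.D.

### D. Independent Blocks

Let $\nu$ be a distribution on $E^n$, and let $W_1,W_2,\dots$ be independent words with that distribution. Put $A_0=1$ and $A_i=a_{W_1}\cdots a_{W_i}$. Let $\mu_\nu$ be the distribution of

$$Y=\sum_{i\ge1}A_{i-1}f_{W_i}(0)\in S .$$

This distribution is unchanged by applying $f_W$, where $W$ is an independent word with distribution $\nu$. Below, $\ell$ denotes a linear functional of norm one.

LEMMA 5.5. *For each $h>0$ there are $\gamma_0>0$ and $n_1$ with the following property. If $n\ge n_1$ and*

$$\nu\{w:\ell(f_w(0))=t\}\le e^{-3hn}\quad\text{for all }\ell,t, \tag{5.7}$$

*then, for some $C_\nu<\infty$, $\ \mu_\nu(|\ell-t|\le r)\le C_\nu r^{\gamma_0}$ for all $\ell$, $t$ and $r>0$.*

The essential point is that $\gamma_0$ depends neither on $n$ nor on $\nu$.

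*Proof.* Fix $\ell_0$. Put $x(w)=\ell_0(f_w(0))$ and $X=x(E^n)$. For $0\le t<n$, the number $\lambda^tx(w)$ is a combination, with coefficients $0$ or $1$, of the numbers $\lambda^j\ell_0(b_e)$ with $0\le j<(m+1)n$ and $e\in E$. So (5.5) holds with $M=(m+1)|E|$. Take $c$ and $k_0$ from Lemma 5.4. They do not depend on $\ell_0$.

Call a set of words *admissible* if $a_w$ is constant on it and $x$ maps it one-to-one onto a comb. As long as the support of $\nu$ contains an admissible set, subtract the largest possible multiple of the uniform distribution on that set. Each subtraction shrinks the support, so the procedure ends.

There are at most $mn$ values of $a_w$. For each of them, by Lemma 5.4(a), fewer than $e^{hn}$ values of $x$ remain. By (5.7), the remaining mass is at most $mne^{-2hn}$, which is at most $e^{-hn}$ for large $n$.

Each $W_i$ can therefore be generated in two stages. The first stage yields either a single word, with probability at most $e^{-hn}$, or an admissible set. In the latter case the second stage picks a word uniformly from that set. The first stages determine all the $A_i$.

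Fix $N$. Except with probability $2^Ne^{-hnN/2}$, at least $N/2$ of the first $N$ blocks receive admissible sets. By Lemma 5.4(b), these include a set $I$ of at least $N/(6k_0)$ indices that are congruent modulo three and whose combs have equal rank. For $i\in I$, let $D_i$ be $A_{i-1}$ times the diameter of the $i$th comb. Then

$$D_j\le\lambda^{2n}D_i\quad(i<j\text{ in }I),\qquad D_i\ge\delta\lambda^{mnN},$$

where $\delta$ is the least distance between distinct points of $X$.

Let $\ell$ be so close to $\ell_0$ that $|\ell(f_w(0)-f_{w'}(0))|$ is within a factor of two of $|x(w)-x(w')|$ whenever the latter is nonzero. This defines a neighborhood of $\ell_0$ that does not depend on $N$.

Condition on the first stages and on all $W_i$ with $i\notin I$. Two choices of the remaining words that first differ at $i$ give values of $\ell(Y)$ that differ by at least

$$\tfrac16\lambda^nD_i-2\sum_{j\in I,\ j>i}D_j\ \ge\ \tfrac16\lambda^nD_i-4\lambda^{2n}D_i\ \ge\ \tfrac1{12}\lambda^nD_i .$$

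Put $r_N=\delta\lambda^n\lambda^{mnN}/25$. At most one of these equally likely choices satisfies $|\ell(Y)-t|\le r_N$. Thus, if $n_1$ is large enough,

$$\mu_\nu(|\ell-t|\le r_N)\le2^Ne^{-hnN/2}+2^{-cnN/(6k_0)}\le2e^{-c_2nN},$$

where $c_2=\min(h/4,\ c\log2/(6k_0))$.

This proves the assertion near $\ell_0$, with $\gamma_0=c_2/(m\log(1/\lambda))$. Finitely many such neighborhoods cover the unit sphere. Q.E.D.

LEMMA 5.6. *Under the hypotheses of Lemma 5.5, a nonconstant polynomial $g$ of degree $D$ satisfies*

$$\sup_t\mu_\nu(|g-t|\le r)\le C_{\nu,g}\,r^{\gamma_0/4^D}.$$

*Proof.* Use induction on $D$. It suffices to consider small $r$, and constants may depend on $\nu$ and $g$.

Stop the series for $Y$ at the first $i$ with $A_i\le r^{1/2}$. Then $Y=y+AY'$, where $\lambda^{mn}r^{1/2}\le A\le r^{1/2}$, and $Y'$ has distribution $\mu_\nu$ and is independent of $(y,A)$. By Taylor's formula,

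$$g(Y)=g(y)+A\,\nabla g(y)\cdot Y'+O(r).$$

If $|\nabla g(y)|\ge r^{1/4}$, the event $|g(Y)-t|\le r$ confines $Y'$ to a slab of width $O(r^{1/4})$. Its conditional probability is $O(r^{\gamma_0/4})$ by Lemma 5.5.

Otherwise $|g'(Y)|=O(r^{1/4})$, where $g'$ is a fixed partial derivative of $g$ that is not identically zero. If $g'$ is constant, this is impossible for small $r$. If not, it has probability $O(r^{\gamma_0/4^D})$ by the inductive hypothesis. Q.E.D.

### E. Proof of Theorem 2.2

Fix $s_0\in S$, and define $\nu_n(w)=\varphi_w(s_0)$ for $w\in E^n$. By Lemma 5.1, $\nu_n$ satisfies (5.7) with $h=h_1/4$ for all large $n$. Lemma 5.6 therefore applies to $g$ and to all these $\nu_n$, with a single exponent $\gamma_1>0$. Put

$$\eta=\tfrac14\gamma_1\log(1/\lambda).$$

For $w=e_1\cdots e_n$, let $\xi(w)=\epsilon^{-1}\sum_{j=0}^{n-1}o(e_1\cdots e_j)$. Comparing the factors of $\varphi_w(s)$ and $\varphi_w(s_0)$ one at a time gives

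$$\varphi_w(s)\le e^{\xi(w)}\nu_n(w)\qquad(s\in S).$$

By Lemma 5.2, $n$ can be chosen so large that, in addition, $\mathbb E_s[\xi(E_1\cdots E_n)]\le\eta n$ for every $s$. This $n$ is now fixed.

Divide the first $nN$ trials into $N$ blocks. The values of $\xi$ on these blocks are bounded, and each has conditional mean at most $\eta n$ given the earlier blocks. By Azuma's inequality, their sum exceeds $2\eta nN$ with probability at most $e^{-c_3N}$, where $c_3>0$ does not depend on $s$. Hence, for any set $\mathcal A$ of words of length $nN$,

$$P_s(\mathcal A)\le e^{-c_3N}+e^{2\eta nN}\nu_n^{\otimes N}(\mathcal A). \tag{5.8}$$

Take $\mathcal A=\{w:|g(f_w(s))-t|\le\lambda^{nN}\}$. Let $W$ and $Y$ be independent, with distributions $\nu_n^{\otimes N}$ and $\mu_{\nu_n}$. Then $f_W(Y)$ has distribution $\mu_{\nu_n}$, and lies within $\lambda^{nN}\operatorname{diam}S$ of $f_W(s)$. Lemma 5.6 gives

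$$\nu_n^{\otimes N}(\mathcal A)\le C\lambda^{\gamma_1nN}=Ce^{-4\eta nN}.$$

By (5.8) there is a $\theta<1$ such that

$$\sup_{s,t}P_s(|g(S_{nN+1})-t|\le\lambda^{nN})\le C\theta^N .$$

By the Markov property, the same bound holds with $S_j$ in place of $S_{nN+1}$ whenever $j>nN$. Given $j$ and $r\le1$, take the largest $N\ge0$ with $nN<j$ and $\lambda^{nN}\ge r$. This gives (2.2). Q.E.D.

### F. Proof of Theorem 2.1

From here on, events with the same operator are no longer merged. By Theorem 2.2 and (5.1), $\Delta_j$ tends to zero geometrically.

LEMMA 5.7. *There are $C<\infty$ and $\zeta>1$ such that the processes started at any two states can be coupled so that their events agree after a random trial $\tau$, with $\mathbb E[\zeta^\tau]\le C$.*

*Proof.* Say that two subjects in states $x,x'$ are *matched* on a trial if both receive event $e$ with probability $\min(\varphi_e(x),\varphi_e(x'))$. After they have agreed on a word $w'$, they disagree on the next trial with probability at most $o(w')$. So, under continued matching, the first disagreement occurs on trial $j+1$ with probability at most $\Delta_j$.

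Choose $J\ge1$ with $\sum_{j\ge J}\Delta_j\le1/2$. For $w\in E^J$, put

$$B(w)=\sum_{w'}\varphi_{w'}(f_w(s_0))\,o(ww'),$$

the sum being over all finite words. Then $\sum_w\varphi_w(s_0)B(w)\le1/2$. Fix a word $w$ with $B(w)\le1/2$.

Suppose that two matched subjects start in $f_w(S)$. After agreeing on $w'$, they both receive $e$ with probability at least $\inf_{f_{ww'}(S)}\varphi_e$. The sum of these infima over $e$ is at least $1-o(ww')$. The product of the successive infima along $w'$ is at most $\varphi_{w'}(f_w(s_0))$. So the total mass lost by using the infima, summed over all trials, is at most $B(w)$. The subjects therefore agree forever with probability at least $1/2$.

The coupling proceeds in rounds. A round begins with $J$ independent trials. If both subjects apply the operators of $w$, they are then matched until their first disagreement, which ends the round. Otherwise the round ends at once.

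By L2, a round is infinite with probability at least $\epsilon^{2J}/2$. Its length $\sigma$ equals $J+j+1$ with probability at most $\Delta_j$. Both bounds hold for all starting pairs. So, for $\zeta>1$ close enough to one, $\mathbb E[\zeta^\sigma;\sigma<\infty]\le\theta'<1$ uniformly.

Let $\tau$ be $J$ plus the total length of the finite rounds. Then $\mathbb E[\zeta^\tau]\le\zeta^J/(1-\theta')$. Q.E.D.

Let $U\psi(s)=\mathbb E_s[\psi(S_2)]$. After trial $\tau$, the distance between the coupled states is multiplied by at most $\lambda$ on each trial. Considering separately $\tau\le n/2$ and $\tau>n/2$ gives

$$\sup U^n\psi-\inf U^n\psi\le C\alpha^n\|\psi\|$$

for some $\alpha<1$. The intervals $[\inf U^n\psi,\sup U^n\psi]$ are nested, so they shrink to a point. That point is a positive normalized linear functional of $\psi$, and hence equals $\int\psi\,d\mu$ for a probability measure $\mu$. This proves (2.1), and shows that the distribution of $S_n$ converges weakly to $\mu$.

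By (2.2) and weak convergence, each level set of each $g_i$ is $\mu$-null. By L3, $U\psi$ is continuous outside the countably many sets $\{g_i=t\}$ for which $t$ is a jump of $R_i$. Hence

$$\int U\psi\,d\mu=\lim_nU^{n+1}\psi(s)=\int\psi\,d\mu,$$

and $\mu$ is stationary. If $\mu'$ is any stationary distribution, then $\int\psi\,d\mu'=\int U^n\psi\,d\mu'\to\int\psi\,d\mu$, so $\mu'=\mu$. Q.E.D.

## 6. PROOFS OF THEOREMS CONCERNING EVENTS

### A. Proof of Theorem 2.3

By Lemma 5.7, the values of $P_s((E_n,E_{n+1},\dots)\in A)$ at any two initial states differ by at most $P(\tau\ge n)\le C\zeta^{-n}$. Since $\mu$ is stationary, the average of these values with respect to $\mu$ is $P^\infty(A)$. Q.E.D.

### B. Proof of Corollary 2.4

The following result of Iosifescu (1963) is given as Lemma 6.2 in Norman (1968). It requires only that the operators and event probabilities be measurable. Suppose that the left side of (2.3) is less than $\epsilon_n$ for all $s$ and all $A$ depending on finitely many trials, with $\sum n\epsilon_n<\infty$. Then the series for $\sigma^2$ converges, the second moment of the normalized sum tends to $\sigma^2$, and the central limit theorem holds for every initial state if $\sigma^2>0$.

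Theorem 2.3 supplies this hypothesis. If $\sigma^2=0$, convergence of the second moment gives the degenerate limit. Q.E.D.

## APPENDIX. MODELS WITH UNRELATED LEARNING RATES

THEOREM A. *Fix points $v_1,\dots,v_k$ with rational coordinates, not all equal. For Lebesgue almost all $(a_1,\dots,a_k)\in(0,1)^k$, the following is true. Every threshold model whose operators are the maps $s\mapsto a_js+(1-a_j)v_j$ satisfies the conclusions of Theorems 2.1 and 2.3, with $\alpha^{\sqrt n}$ in place of $\alpha^n$, and the conclusions of Corollary 2.4.*

The exceptional set of slopes does not depend on the response rule or its thresholds.

*Proof.* Use rational coordinates on the affine hull, merge events with the same operator, and now let $\lambda=\max a_j$. Almost all slopes are algebraically independent. For these, an automorphism of $\mathbb C$ sends each $a_j$ to $1/a_j$. So (5.2) and Lemma 5.1 hold.

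A nonzero integer polynomial in $k$ variables, of degree at most $N$, has modulus at least $\delta^N$ on $[0,1]^k$ outside a set of measure $2kN\delta$, for any $0<\delta\le1$. To see this, remove the points within $\delta$ of a root in the last variable, and apply induction to the leading coefficient.

Fix $D$, and let $\mathbf m(y)\in\mathbb R^Q$ list the monomials in $y$ of degree at most $D$. There are at most $k^{Qn}$ determinants with $Q$ rows of the form $\mathbf m(f_w(0))$, $w\in E^n$. After multiplication by a fixed integer, each is an integer polynomial in the slopes, of degree at most $QDn$. Take $\delta=k^{-2Qn}$ and apply the Borel–Cantelli lemma. For almost all slopes, every $D$, and all large $n$, each of these determinants is either zero or at least $e^{-C_Dn^2}$ in modulus.

Let $g$ be a nonconstant polynomial of degree $D$. Fix $s$, $t$, and one of the at most $(n+1)^k$ values $a$ of $a_w$. Consider the words $w\in E^n$ with

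$$|g(as+f_w(0))-t|\le e^{-2C_Dn^2}.$$

The polynomial $y\mapsto g(as+y)-t$ has the same terms of top degree as $g$, so its coefficient vector is bounded away from zero. The rows $\mathbf m(f_w(0))$ are bounded. By Cramer's rule, for large $n$ the rows belonging to these words cannot span $\mathbb R^Q$. Their points $f_w(0)$ are thus zeros of one nonzero polynomial of degree at most $D$.

Lemma 5.1, summed over $a$, and the Markov property now give

$$\sup_{s,t}P_s\big(|g(S_j)-t|\le e^{-2C_Dn^2}\big)\le C(n+1)^ke^{-h_Dn}\qquad(j>n). \tag{A.1}$$

By (5.1), $\Delta_j\le Ce^{-c\sqrt j}$ for the original, unmerged model.

Since the square root is subadditive, the proof of Lemma 5.7 applies with $\zeta^{\sqrt\sigma}$ in place of $\zeta^\sigma$, and yields $\mathbb E[\zeta^{\sqrt\tau}]\le C$. The rest of Subsec. 5F and Sec. 6 then go through with the rate $\alpha^{\sqrt n}$, using (A.1) in place of (2.2). Q.E.D.
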